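\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ZZ{\mathbb{Z}}
\def\sW{\mathscr{W}}
\def\mW{\mathbb{W}}
\def\aq{\mathscr{A}}
\def\law{\mathcal{L}}
\def\Po{\mathrm{Po}}
\def\ii{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}
\title{On the optimal error of translated Poisson approximation
with non-linear transportation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Consider a sum of independent Bernoulli variables
with large variance $\lambda$, whose mean and variance can both be matched by
a translated Poisson law. We determine the approximation error, up to a factor
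$1+O(\lambda^{-1/2})$, for all costs $|\rho(i)-\rho(j)|$ with $\rho$ increasing
and convex or concave. We then find the order of the best $L^2$-Wasserstein
bound that any increasing $\rho$ can deliver. For the symmetric binomial law it
is $\lambda^{1/8}$, whereas Liao, Ma and Xia obtain $\lambda^{1/2}$ and the
true error has order $1$. Finally, for any Bernoulli sum with $\lambda\ge4$, we
find the order of the $L^p$-Wasserstein distance to every translated Poisson
law, uniformly in $1\le p\le\kappa\lambda/\log\lambda$ for fixed $\kappa<1$,
and we show that the formula fails for $\kappa>1$. The case $p=2$ gives a sharp
form of a conjecture of Liao, Ma and Xia.

\section{Framework and introduction}

Translating a Poisson law allows one to fit two moments of a count, and the
approximation then remains accurate when the events counted are not rare
\cite{CV01,Ro07}. Barbour and Xia \cite{BX06} bounded its error in Wasserstein
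distance with linear cost. Liao, Ma and Xia \cite{LMX20} extended the method to
non-linear costs, used a quadratic cost to bound the $L^2$-Wasserstein error
for the Poisson binomial distribution, and conjectured that the order of that
bound can be much improved. Their argument has two steps, an estimate for a
non-linear cost and a passage from that cost to the $L^2$ distance. In this
paper we show that the first step has the right order, and we measure the loss
in the second step that no choice of cost can avoid. We also determine the true
error.

Let $X_1,\dots,X_n$ be independent Bernoulli variables with
$\EE X_i=p_i=1-q_i\in(0,1)$, and set
$$
W=\sum_iX_i,\qquad \mu=\sum_ip_i,\qquad \mu_l=\sum_ip_i^l,\qquad
\lambda=\sigma^2=\mu-\mu_2,
$$
$$
\theta=\mu_2-\mu_3=\sum_ip_i^2q_i,\qquad r=\theta/\lambda\in(0,1).
$$
Let $Y$ have the law $\pi=\Po(\lambda)$, with point probabilities $\pi_k$. When
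$\mu_2$ is an integer, $Z:=W-\mu_2$ is integer valued with the same mean and
variance as $Y$, and we write $\nu_W$ for the law of $Z^+=Z\vee0$.

As in \cite{LMX20}, $\aq$ is the class of strictly increasing $\pi$-integrable
functions $\rho$ on $\ZZ_+$, and $\sW_{d_\rho}$ is the minimal expected cost
$|\rho(i)-\rho(j)|$ over couplings. We put $\rho_l(i)=i^l$ and
$\Delta\rho(k)=\rho(k+1)-\rho(k)$, and $\mW_p$ is the $L^p$-Wasserstein
distance. The quantile coupling is optimal for all these distances
\cite[Section 2.2]{V03}. If $F_\nu$ and $G$ are the distribution functions of a
law $\nu$ on $\ZZ_+$ and of $\pi$, then
\begin{equation}\label{cdf}
\sW_{d_\rho}(\nu,\pi)=\sum_{k\ge0}\Delta\rho(k)\,|F_\nu(k)-G(k)|.
\end{equation}
The letters $c,C$ denote positive absolute constants, which may change from
line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also
absolute, and $\lambda_0$ is a sufficiently large absolute constant. We do not
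compute these constants. The standard normal density is $\varphi$.

The two steps mentioned above are \cite[Propositions 1.8 and 1.1]{LMX20}:
\begin{align}
\sW_{d_{\rho_2}}(\nu_W,\pi)&\le6\theta+\mu_2(7+\lambda)e^{-\lambda^2/(2\mu)},
\label{LMX1}\\
\mW_2(\nu,\pi)^2&\le\sW_{d_{\rho_2}}(\nu,\pi)\quad\text{for every law $\nu$ on
$\ZZ_+$}.\label{LMX2}
\end{align}
They bound $\mW_2(\law(Z),\pi)$ by $\sqrt{6\theta}$ plus truncation terms, and
this is the bound in \cite[Conjecture 1.9]{LMX20}. Our first theorem evaluates
the error for every convex or concave cost.

\begin{thm}\label{thmcost}
Suppose that $\mu_2$ is an integer and $\lambda\ge\lambda_0$. For $\rho\in\aq$,
define
$$
A(\rho)=\pi(\rho)-\nu_W(\rho)+\frac{2\theta}{3\lambda}\,
\EE\Big[\Delta\rho(Y)\Big(1-\frac{(Y-\lambda)^2}{\lambda}\Big)^+\Big].
$$
If $\rho$ is convex or concave, then
\begin{equation}\label{cost}
\big|\sW_{d_\rho}(\nu_W,\pi)-A(\rho)\big|\le
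C\lambda^{-1/2}\,\sW_{d_\rho}(\nu_W,\pi).
\end{equation}
In particular, with $\gamma=4\varphi(1)/3=0.3226\ldots$,
\begin{equation}\label{const}
\sW_{d_{\rho_1}}(\nu_W,\pi)=\big(\gamma+O(\lambda^{-1/2})\big)\frac\theta\lambda,
\qquad
\sW_{d_{\rho_2}}(\nu_W,\pi)=\big(2\gamma+O(\lambda^{-1/2})\big)\theta.
\end{equation}
\end{thm}

\begin{rem}\rm
The error in \eqref{cost} is relative, and it is uniform in $\rho$ and in the
$p_i$. By \eqref{const}, the term $6\theta$ in \eqref{LMX1} has the correct
order. For large $\lambda$ the exponential term can be dropped, and the best
asymptotic constant in place of $6$ is $0.645\ldots$. Thus sharper Stein's
factors for $\rho_2$ cannot improve on the order $\sqrt\theta$.
\end{rem}

One may still hope to replace $\rho_2$ in \eqref{LMX2} by a better cost, or the
square root by a better function. Define
$$
B(\rho)=\sup\big\{\mW_2(\nu,\pi):\ \nu\text{ a law on }\ZZ_+,\
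\sW_{d_\rho}(\nu,\pi)\le\sW_{d_\rho}(\nu_W,\pi)\big\}.
$$
Any inequality $\mW_2(\nu,\pi)\le\Psi(\sW_{d_\rho}(\nu,\pi))$ that holds for all
$\nu$, with $\Psi$ non-decreasing, gives a bound of at least $B(\rho)$ at
$\nu=\nu_W$. The best $\Psi$ gives exactly $B(\rho)$. Let $\aq_2$ be the set of
$\rho\in\aq$ that can replace $\rho_2$ in \eqref{LMX2} with no other change.

\begin{thm}\label{thmbar}
If $\mu_2$ is an integer and $\lambda\ge\lambda_0$, then
\begin{align}
\inf_{\rho\in\aq_2}\sW_{d_\rho}(\nu_W,\pi)^{1/2}&\asymp r^{1/2}\lambda^{1/4},
\label{bar1}\\
\inf_{\rho\in\aq}B(\rho)&\asymp r^{1/2}+r^{3/4}\lambda^{1/8}.\label{bar2}
\end{align}
\end{thm}

The lower bounds allow $\rho$ to depend on all the $p_i$, while the upper
bounds are achieved by costs that depend only on $\lambda$.

We now turn to the true error. Here $\mu_2$ need not be an integer, and the
approximating law is arbitrary within the translated Poisson family.

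\begin{thm}\label{thmWp}
Let $\lambda\ge4$, $a>0$, $b\in\ZZ$ and $V\sim\Po(a)*\delta_b$. Put
$$
\alpha=|a+b-\mu|,\qquad\beta=|\sqrt a-\sqrt\lambda|,\qquad
\varepsilon=\alpha+\beta+r,
$$
$$
E_p=\varepsilon^{1/p}+\alpha+\sqrt p\,\beta+pr.
$$
Then
\begin{equation}\label{low}
\mW_p(\law(W),\law(V))\ge cE_p,\qquad1\le p\le\lambda.
\end{equation}
For each $\kappa\in(0,1)$ there is $C_\kappa$, depending only on $\kappa$, such
that
\begin{equation}\label{up}
\mW_p(\law(W),\law(V))\le C_\kappa E_p,\qquad1\le p\le\kappa\lambda/\log\lambda.
\end{equation}
\end{thm}

The range in \eqref{up} is sharp to first order, as the next example shows. We
leave the boundary case $\kappa=1$ undecided.

\begin{prop}\label{proprange}
Let $\kappa>1$. For each large integer $\lambda$ there is a Bernoulli sum with
variance $\lambda$ and integer $\mu_2$ such that, with $a=\lambda$, $b=\mu_2$
and $p=\kappa\lambda/\log\lambda$,
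$$
E_p\le2,\qquad\mW_p(\law(Z),\pi)\ge c\,\lambda^{1-1/\kappa}/(\log\lambda)^2.
$$
\end{prop}

For $p=2$ we obtain the following answer to \cite[Conjecture 1.9]{LMX20}.

\begin{cor}\label{cor}
If $\lambda\ge4$, then
\begin{equation}\label{best}
\inf_{a>0,\,b\in\ZZ}\mW_2(\law(W),\Po(a)*\delta_b)^2\asymp
\frac\theta\lambda+\frac{\mathrm{dist}(\mu_2,\ZZ)}{\sqrt\lambda}.
\end{equation}
If also $\mu_2$ is an integer, then $\mW_2(\law(Z),\pi)^2\asymp\theta/\lambda$.
In that case, as $\lambda\to\infty$, uniformly in $n$ and the $p_i$,
\begin{equation}\label{asy}
\mW_2(\law(Z),\pi)^2=(1+o(1))\,\EE\chi\big(r|\xi^2-1|/3\big),
\end{equation}
where $\xi$ is standard normal and $\chi(x)=x+2\sum_{j\ge1}(x-j)^+$.
\end{cor}

\begin{rem}\rm
Take $p_i=1/2$ and $n$ a large multiple of $4$, so that $\lambda=n/4$ and
$r=1/2$. The bound of \cite{LMX20} has order $\lambda^{1/2}$. The best cost in
\eqref{LMX2} gives $\lambda^{1/4}$, the best cost with the best function $\Psi$
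gives $\lambda^{1/8}$, and the true error has order $1$.
\end{rem}

\begin{rem}\rm
For untranslated Poisson approximation, the order of the total variation error
was found in \cite{BH84}. Asymptotics for weighted variation distances are in
\cite{CC92}, and those for $\mW_1$, due to Deheuvels, Pfeifer and Roos, are
reviewed in \cite[Section 6.3]{ZH10}. The upper bound of order $\theta/\lambda$
for $\rho_1$, with a truncation term, is from \cite{BX06}. For normal
approximation, $\mW_p$ bounds are given in \cite{R09,Bo18,DMR26}, and the
analogue of \eqref{asy} is in \cite{R11}. Passing through the normal law already
gives $\mW_2(\law(Z),\pi)=O(1)$. That route cannot produce the factor
$r^{1/2}$, because a law on $\ZZ$ stays a fixed distance from the normal law
with the same mean and variance when that variance is large.

Our proofs use a cubic inequality of Hillion and Johnson \cite{HJ16}, sign
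counting in the manner of \cite{KN63}, and the combination of Darroch's rule
\cite{D64} with exponential tilting found in \cite{P97}. The comparison of
birth-death processes follows the generator approach of \cite{B88}. The ratio
of Poisson binomial to untranslated Poisson probabilities is studied in
\cite{DW19}.
\end{rem}

\section{The proofs}

We begin with notation and some standard facts. Let $P_k=\PP(W=k)$ and
$P^{(i)}_k=\PP(W-X_i=k)$. These sequences are log-concave, hence unimodal. Put
$R_k=P_{k-1}/P_k$ for $0\le k\le n$, so that $R_0=0$. By
\cite[Theorem A.2]{HJ16}, restated as (28) in \cite{HJ15}, every Poisson
binomial distribution satisfies
$$
P_{k-1}P_k^2+P_{k-2}P_kP_{k+1}\ge2P_{k-1}^2P_{k+1}.
$$
Dividing by $P_{k-1}P_kP_{k+1}$, we see that
\begin{equation}\label{convex}
k\mapsto R_k\ \text{ is convex on }\{0,\dots,n\}.
\end{equation}

For $s>0$, the tilted law proportional to $s^kP_k$ is Poisson binomial with
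parameters $p_is/(q_i+p_is)$. Denote its values of $\mu,\lambda,\theta$ by
$\mu(s),\lambda(s),\theta(s)$, and set $\mu(0)=0$. The function $\mu(s)$ is
strictly increasing, and
\begin{align}
\mu(s)-\mu&=(s-1)\sum_i\frac{p_iq_i}{q_i+p_is},\label{mus}\\
h(s):=\mu+\lambda(s-1)-\mu(s)&=(s-1)^2\sum_i\frac{p_i^2q_i}{q_i+p_is}.\label{hs}
\end{align}
For complex $t$ with $|t|\le1/2$, define
$$
\Lambda(t)=\mu_2t+\lambda(e^t-1)-\sum_i\log(q_i+p_ie^t).
$$
Here $|q_i+p_ie^t|\ge1/3$ and $\Lambda'(t)=h(e^t)$. Hence
\begin{equation}\label{Lam}
\EE e^{t(W-\mu_2)}=e^{-\Lambda(t)}\EE e^{tY},\qquad
\Lambda(t)=\tfrac13\theta t^3+O(\theta|t|^4).
\end{equation}
We shall also use Bernstein's inequality in the form
\begin{equation}\label{Bern}
\|T-\EE T\|_\ell\le C\big(\sqrt{\ell\,\mathrm{Var}\,T}+\ell\big),\qquad\ell\ge1,
\end{equation}
where $T$ is Poisson or is a sum of independent $[0,1]$-valued variables.

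For the first two theorems, put $z_k=(k-\lambda)/\sigma$,
$$
H(k)=\PP(Z\le k)-G(k),\qquad w_k=\int_{-\sigma/2}^{\sigma/2}e^{tz_k-3t^2/4}\,dt,
\qquad k\in\ZZ.
$$
Recall that $\sigma\pi_k=\varphi(z_k)+O(1/\sigma)$. For $\lambda\ge\lambda_0$,
the weights satisfy
\begin{align}
&w_k\ge ce^{z_k^2/3}\ \text{ and }\ \sigma\pi_kw_k^2\ge c&&
\text{if }|k-\lambda|\le\lambda/2,\label{w1}\\
&w_k\ge ce^{|k-\lambda|/16}&&\text{if }|k-\lambda|>\lambda/2.\label{w2}
\end{align}
For \eqref{w1}, integrate over $|t-2z_k/3|\le1$. Then note that Stirling's
formula gives $\sigma\pi_k\ge ce^{-2z_k^2/3}$, since
$(1+x)\log(1+x)-x\le2x^2/3$ for $|x|\le1/2$. For \eqref{w2}, integrate over the
$t$ with the sign of $z_k$ and $\sigma/8\le|t|\le\sigma/4$, where
$tz_k-3t^2/4\ge\frac58|tz_k|$. In particular, $w_k\ge c(1+|z_k|)$ for all $k$.

\begin{lem}\label{lemH}
If $\mu_2$ is an integer and $\lambda\ge\lambda_0$, then, uniformly in
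$k\in\ZZ$,
\begin{align}
\PP(Z=k)-\pi_k&=-\frac r{3\lambda}\big\{(z_k^3-3z_k)\varphi(z_k)+O(1/\sigma)\big\},
\label{loc1}\\
H(k)&=\frac r{3\sigma}\big\{(z_k^2-1)\varphi(z_k)+O(1/\sigma)\big\}.\label{loc2}
\end{align}
Moreover,
\begin{equation}\label{sign}
H(k)\ge0\quad\text{whenever }|z_k|\ge2,
\end{equation}
and
\begin{equation}\label{weight}
\sum_{k\in\ZZ}w_k|H(k)|\le Cr.
\end{equation}
\end{lem}

\pf{\eqref{loc1} and \eqref{loc2}}
Let $\phi_Z,\phi_Y$ be the characteristic functions. They are the products over
$j$ of $e^{-\ii p_j^2t}(q_j+p_je^{\ii t})$ and of $\exp\{p_jq_j(e^{\ii t}-1)\}$
respectively. Each factor has modulus at most $\exp\{-2p_jq_j\sin^2(t/2)\}$. We
claim that, on $[-\pi,\pi]$,
\begin{equation}\label{cf}
\phi_Z(t)-\phi_Y(t)=-\tfrac13\theta(\ii t)^3e^{\ii\lambda t-\lambda t^2/2}
+O\big(\theta(t^4+\lambda t^6)e^{-c\lambda t^2}\big).
\end{equation}
For $|t|\le1/2$, this follows from \eqref{Lam}, from $\theta\le\lambda$, and
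from the bounds
$$
|\phi_Z-\phi_Y+\Lambda(\ii t)\phi_Y|\le|\Lambda(\ii t)|^2(|\phi_Z|\vee|\phi_Y|),
\qquad
|\phi_Y-e^{\ii\lambda t-\lambda t^2/2}|\le\lambda|t|^3e^{-c\lambda t^2}.
$$
For $|t|\ge1/2$, observe that the two $j$th factors differ by $O(p_j^2q_j)$.
Indeed, both are $1+p_j(e^{\ii t}-1)+O(p_j^2)$ if $p_j\le1/2$, and both are
$1+O(q_j)$ otherwise. Telescoping gives
$|\phi_Z-\phi_Y|\le C\theta e^{-c\lambda t^2}$, which completes \eqref{cf}.

The error in \eqref{cf} has integral $O(\theta\sigma^{-5})$, so Fourier
inversion gives \eqref{loc1}. Next,
$\sum_kH(k)e^{\ii tk}=(\phi_Z-\phi_Y)/(1-e^{\ii t})$ and
$(1-e^{\ii t})^{-1}=-(\ii t)^{-1}+O(1)$. This series therefore equals
$\frac13\theta(\ii t)^2e^{\ii\lambda t-\lambda t^2/2}$ plus an error with
integral $O(\theta\sigma^{-4})$, and \eqref{loc2} follows. \qed

\pf{\eqref{sign}}
Let $L_k=\PP(Z=k)/\pi_k$ for $k\ge0$, and let $I=\{k\ge1:L_k>L_{k-1}\}$. We have
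$k\in I$ exactly when $k+\mu_2\le n$ and $\lambda R_{k+\mu_2}<k$. By
\eqref{convex}, $I$ is an interval of integers. Take
$$
k_1=\lceil\lambda-2\sigma\rceil,\quad k_2=\lceil\lambda-\sigma\rceil,\quad
k_3=\lfloor\lambda+\sigma\rfloor,\quad k_4=\lfloor\lambda+2\sigma\rfloor.
$$
By \eqref{loc1}, the signs of $L_k-1$ at these points are $+,-,+,-$. So $I$
meets $(k_2,k_3]$, and it omits a point of each of $(k_1,k_2]$ and $(k_3,k_4]$.
It follows that $L$ is non-increasing on $[0,k_1]$ and on $[k_4,\infty)$. Hence
$\PP(Z=k)\ge\pi_k$ for all $k\le k_1$, and $\PP(Z=k)\le\pi_k$ for all
$k\ge k_4$. Summing over the two tails gives \eqref{sign}. \qed

\pf{\eqref{weight}}
For real $\tau$ with $0<|\tau|\le1/2$, summation by parts gives
$$
\sum_ke^{\tau(k-\lambda)}H(k)=
\frac{\EE e^{\tau(Y-\lambda)}-\EE e^{\tau(Z-\lambda)}}{e^\tau-1}.
$$
By Bennett's inequality, both expectations are at most
$\exp\{\lambda(e^{|\tau|}-1-|\tau|)\}\le e^{0.6\lambda\tau^2}$. By \eqref{Lam},
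the sum is thus at most $C\theta\tau^2e^{0.6\lambda\tau^2}$. Putting
$\tau=t/\sigma$ and integrating, we get
$$
\sum_kw_kH(k)\le Cr\int_{-\infty}^\infty t^2e^{-0.15t^2}\,dt\le Cr.
$$
The negative part $H^-$ vanishes for $|z_k|\ge2$. For $|z_k|<2$ we have
$w_k\le C$ and $|H(k)|\le Cr/\sigma$. So $\sum_kw_kH^-(k)\le Cr$, and
$|H|=H+2H^-$ completes the proof. \qed

\pf{Theorem \ref{thmcost}}
By \eqref{cdf} and summation by parts,
$$
\sW_{d_\rho}(\nu_W,\pi)=\pi(\rho)-\nu_W(\rho)+2\sum_{k\ge0}\Delta\rho(k)H^-(k).
$$
Only the terms with $|z_k|<2$ contribute to the sum. For these, \eqref{loc2}
gives $H^-(k)=\frac r3(1-z_k^2)^+\pi_k+O(r/\lambda)$. Therefore
\begin{equation}\label{err}
\big|\sW_{d_\rho}(\nu_W,\pi)-A(\rho)\big|\le
\frac{Cr}\lambda\sum_{|z_k|<2}\Delta\rho(k).
\end{equation}
Let $J=\{k:2\le z_k\le3\}$ and $J'=\{k:-3\le z_k\le-2\}$. On these sets
$H(k)\ge cr/\sigma$ by \eqref{loc2}. So, for every $\rho\in\aq$,
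\begin{equation}\label{J}
\sW_{d_\rho}(\nu_W,\pi)\ge\frac{cr}\sigma\sum_{k\in J\cup J'}\Delta\rho(k).
\end{equation}
If $\Delta\rho$ is monotone, the sum in \eqref{err} is at most $C$ times the
sum in \eqref{J}. This proves \eqref{cost}.

For \eqref{const}, the matching of two moments gives
$$
\pi(\rho_1)-\nu_W(\rho_1)=-\sum_{k<0}H(k),\qquad
\pi(\rho_2)-\nu_W(\rho_2)=\sum_{k<0}(2|k|-1)H(k).
$$
Both are $O(re^{-\lambda/16})$ by \eqref{w2} and \eqref{weight}. Finally,
$\EE(1-z_Y^2)^+=2\varphi(1)+O(1/\sigma)$, and
$\Delta\rho_2(k)=2\lambda+O(\sigma)$ for $|z_k|\le1$. \qed

\pf{the lower bounds in Theorem \ref{thmbar}}
Fix $\rho\in\aq$ and put $T=\sum_{k\in J}\Delta\rho(k)$. For a block
$I=\{j,\dots,j+m-1\}\subset J$ with $m\ge2$, let $\nu_I$ be obtained from $\pi$
by moving all the mass of $I$ to $j$. This map is monotone, hence optimal, and
$\pi_k\asymp1/\sigma$ on $J$. So
\begin{equation}\label{block}
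\mW_2(\nu_I,\pi)^2\ge\frac{cm^3}\sigma,\qquad
\sW_{d_\rho}(\nu_I,\pi)\le\frac{Cm}\sigma\sum_{k\in I}\Delta\rho(k).
\end{equation}
If $\rho\in\aq_2$, taking $I=J$ shows that $T\ge c\sigma^2$. Then \eqref{J}
gives $\sW_{d_\rho}(\nu_W,\pi)\ge cr\sigma$, the lower bound in \eqref{bar1}.

For general $\rho$, we first note that
$B(\rho)^2\ge\mW_2(\nu_W,\pi)^2\ge\mW_1(\nu_W,\pi)\ge cr$, since the laws are on
the integers. Let $m=\lfloor c_1\sqrt{r\sigma}\rfloor$, where $c_1$ is a small
absolute constant. If $m<2$, then $r^{3/2}\sigma^{1/2}\le Cr$ and we are done.
Otherwise $J$ contains at least $c\sigma/m$ disjoint blocks of length $m$. One
of them has $\sum_{k\in I}\Delta\rho(k)\le CmT/\sigma$. By \eqref{block} and
\eqref{J},
$$
\sW_{d_\rho}(\nu_I,\pi)\le Cc_1^2\,rT/\sigma\le\sW_{d_\rho}(\nu_W,\pi)
$$
when $c_1$ is small enough. Hence
$B(\rho)^2\ge cm^3/\sigma\ge cr^{3/2}\sigma^{1/2}$. \qed

\pf{the upper bounds in Theorem \ref{thmbar}}
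Since $(x-y)^2\le2\big|x|x|-y|y|\big|$, the function
$\rho(k)=2(k-\lambda)|k-\lambda|$ belongs to $\aq_2$. It satisfies
$\Delta\rho(k)\le C\sigma w_k$, so \eqref{weight} gives the upper bound in
\eqref{bar1}.

For \eqref{bar2}, take $\Delta\rho(k)=w_k$. Then $\rho\in\aq$, because $w_k$
grows at most exponentially, and $\sW_{d_\rho}(\nu_W,\pi)\le Cr$ by
\eqref{weight}. It suffices to prove that every $\nu$ with
$\delta:=\sW_{d_\rho}(\nu,\pi)<\infty$ satisfies
\begin{equation}\label{modulus}
\mW_2(\nu,\pi)^2\le C\delta\big(1+\sqrt{\delta\sigma}\big).
\end{equation}
Let $(y,y')$, with $y\ne y'$, have positive probability under the quantile
coupling of $\pi$ and $\nu$. Put $I=\{y\wedge y',\dots,(y\vee y')-1\}$ and
$m=|I|$, and let $\bar w\ge c$ be the average of $w$ over $I$. We claim that
\begin{equation}\label{jump}
m\le C\bar w\big(1+\sqrt{\delta\sigma}\big).
\end{equation}
Since $m\bar w=|\rho(y)-\rho(y')|$, multiplying \eqref{jump} by $m$ and
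averaging over the coupling gives \eqref{modulus}.

The set $I'=\{k\in I:w_k\le2\bar w\}$ has $l\ge m/2$ elements. Let $k_*$ be an
element farthest from $\lambda$. If $|k_*-\lambda|>\lambda/2$, then
$l\le3|k_*-\lambda|\le Cw_{k_*}\le C\bar w$ by \eqref{w2}, and \eqref{jump}
holds. Otherwise \eqref{w1} gives $\pi_k\ge c/(\sigma\bar w^2)$ throughout $I'$.
By the definition of the quantile coupling, for $k\in I$,
$$
|F_\nu(k)-G(k)|\ge\sum_{y<j\le k}\pi_j\quad\text{if }y<y',\qquad
|F_\nu(k)-G(k)|\ge\sum_{k<j<y}\pi_j\quad\text{if }y>y'.
$$
Summing over $k\in I'$ and using $w_k\ge c$, we obtain
$\delta\ge c\,l(l-1)/(\sigma\bar w^2)$ in both cases. This gives \eqref{jump}.
\qed

\pf{\eqref{low}}
Write $\mW_p$ for $\mW_p(\law(W),\law(V))$. Let $M=a\vee\lambda$ and
$T(x)=\alpha+|a-\lambda|x+\theta x^2$. For $1\le p\le\lambda$,
\begin{equation}\label{T}
T\big(\sqrt{p/M}\big)\ge c(\alpha+\sqrt p\,\beta+pr).
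\end{equation}
Indeed, $|a-\lambda|\ge\beta\sqrt M$, and either $M\le4\lambda$, or else
$\beta>\sigma$ and $pr\le\sqrt p\,\beta$.

Let $K_U(t)=\log\EE e^{tU}$ and $\Gamma=K_V-K_W$. For complex $t$ with
$|t|\le1/2$, we have
$\Gamma(t)=(a+b-\mu)t+(a-\lambda)(e^t-1-t)+\Lambda(t)$. By \eqref{Lam},
$$
\Gamma(t)/t=(a+b-\mu)+\tfrac12(a-\lambda)t+\tfrac13\theta t^2+O\big(|t|\,T(|t|)\big).
$$
The coefficients of a quadratic are bounded by a constant times its largest
modulus at $1,-1,1/2$. Hence there is a small absolute $c_0$ such that, for
complex $t_0$ with $0<|t_0|\le c_0$,
\begin{equation}\label{three}
\max_{t\in\{t_0,-t_0,t_0/2\}}|\Gamma(t)/t|\asymp T(|t_0|).
\end{equation}

First take $p=1$. If $\alpha\ge\sqrt M$, then
$T(M^{-1/2})\le3\alpha\le3\mW_1$. Otherwise, take $t_0=\ii c_0/\sqrt M$. For
$c_0$ small enough, the three values of $t$ in \eqref{three} satisfy
$|\Gamma(t)|\le1/2$ and $|\EE e^{tV}|\ge1/2$. Then
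$$
|\Gamma(t)|\le2|1-e^{-\Gamma(t)}|\le4|\EE e^{tV}-\EE e^{tW}|\le4|t|\,\mW_1.
$$
In both cases $\mW_1\ge c\varepsilon$, by \eqref{T} and \eqref{three}. Since the
laws are on $\ZZ$, we get $\mW_p\ge\mW_1^{1/p}\ge c\varepsilon^{1/p}$. Together
with $\mW_p\ge\mW_1$, this proves \eqref{low} for $p\le2$.

Now let $2\le p\le\lambda$ and $p'=p/(p-1)$, and let $t$ be real with
$|t|\le t_0:=c_0\sqrt{p/M}$. Let $(U,U')$ be an optimal coupling of $W$ and $V$,
in either order. Jensen's inequality, under the measure with density
$e^{tU-K_U(t)}$, and H\"older's inequality give
$$
K_U(t)-K_{U'}(t)\le t\,\EE\big[(U-U')e^{tU-K_U(t)}\big]
\le|t|\,\mW_p\exp\big\{K_U(p't)/p'-K_U(t)\big\}.
$$
We have $K_U''(x)\le Me^{|x|}$ for both choices of $U$. So the exponent is
$$
t\int_0^1\{K_U'(xp't)-K_U'(xt)\}\,dx\le C(p'-1)t^2M\le C.
$$
Hence $|\Gamma(t)|\le C|t|\,\mW_p$. Now \eqref{T} and \eqref{three} give
$\mW_p\ge c(\alpha+\sqrt p\,\beta+pr)$. \qed

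\medskip
For \eqref{up} we need two more lemmas. The first compares stationary laws of
birth-death processes.

\begin{lem}\label{lemcouple}
Suppose that $\law(W)$ is stationary for a birth-death process on
$\{0,\dots,n\}$ with birth rates $g_k^+$ and death rates $g_k^-$. Put
$u_k=|g_k^+-a|$ and $d_k=|g_k^--(k-b)|$. Then, for all $p\ge1$,
\begin{equation}\label{couple}
\mW_p(\law(W),\law(V))^p\le C^p\,\EE\big[d_W+d_W^p+p^pu_W+u_W^p\big].
\end{equation}
\end{lem}

\pf{\eqref{couple}}
Let $U_t$ be this process, and let $V_t$ have birth rate $a$ and death rate
$V_t-b$. Start them independently in their stationary laws, which are $\law(W)$
and $\law(V)$. Couple them so that joint births occur at the smaller of the two
birth rates and joint deaths at the smaller of the two death rates. Write
$N=|V_t-U_t|$, $u=u_{U_t}$ and $d=d_{U_t}$.

The death rate of $V_t$ minus that of $U_t$ differs from $V_t-U_t$ by $\pm d$.
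So $N$ increases by one at rate at most $u+(d-N)^+$, and it decreases by one at
rate at least $(N-d)^+$. The drift of $\psi(N)=\sum_{j=1}^Nj^{p-1}$ is therefore
at most
$$
\{u+(d-N)^+\}(N+1)^{p-1}-(N-d)^+N^{p-1}.
$$
We have
\begin{align*}
(N-d)^+N^{p-1}&\ge\tfrac12N^p-\tfrac12(2d)^p,\\
(d-N)^+(N+1)^{p-1}&\le2^p(d+d^p),\\
u(N+1)^{p-1}&\le\tfrac14N^p+(2p)^pu+(22u)^p.
\end{align*}
For the last line, use $(N+1)^{p-1}\le eN^{p-1}$ if $N\ge p\vee11u$, and
$N+1\le2(p\vee11u)$ otherwise. Thus the drift is at most
$-N^p/4+C^p(d+d^p+p^pu+u^p)$.

Both marginals are stationary. So all moments are bounded uniformly in time, and
$\EE N^p\ge\mW_p^p$ at every time. Apply Dynkin's formula on $[0,t]$, use
$\psi\ge0$, divide by $t$ and let $t\to\infty$. \qed

\medskip
The second lemma controls $D_k:=\lambda R_k-(k-\mu_2)$. Put
$\zeta_k=1+|k-\mu|/\sigma$ and $S=\sum_ip_i^2(1-X_i)$. We use the conventions
$R_{n+1}=\infty$ and $D_{n+1}/R_{n+1}=\lambda$.

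\begin{lem}\label{lemD}
Let $\lambda\ge4$, $0<s_0\le1/2$ and $0\le k\le n+1$.
\begin{enumerate}
\item[\rm(a)] If $R_k\le4$, then $|R_k-1|\le4\zeta_k/\sigma$.
\item[\rm(b)] If $s_0\le R_k\le4$, then $|D_k|\le C(s_0)\,r\zeta_k^2$.
\item[\rm(c)] If $R_k>4$, then $k-\mu\ge3\lambda/(1+3r)$ and
$|D_k|/R_k\le Cr(k-\mu)$.
\item[\rm(d)] If $R_k<s_0$, then $k\le\mu(s_0)+1$ and $|D_k|\le\EE(S\mid W=k)$.
\end{enumerate}
\end{lem}

\pf{Lemma \ref{lemD}}
Write $\nabla^2P_k^{(i)}=P_k^{(i)}-2P_{k-1}^{(i)}+P_{k-2}^{(i)}$. The identity
$$
(pqx+p^2)(q+px)-px=p^2q(1-x)^2,\qquad q=1-p,
$$
applied to generating functions, gives
\begin{equation}\label{id}
\lambda P_{k-1}-(k-\mu_2)P_k=\sum_ip_i^2q_i\nabla^2P_k^{(i)}.
\end{equation}
This is the identity behind the estimates in \cite{BX06,LMX20}. For
$1\le k\le n$, put $s=R_k$ and $\eta_k=k-\mu(s)$, so that $D_k=h(s)-\eta_k$. We
first show that
\begin{equation}\label{eta}
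0\le\eta_k\le1,\qquad\eta_k\le C\theta(s)/(1+\lambda(s)).
\end{equation}
By passing to the tilted law, we may assume $s=1$, that is, $P_{k-1}=P_k$. Then
\eqref{id} reads $\eta_kP_k=-\sum_ip_i^2q_i\nabla^2P_k^{(i)}$. Also
$$
q_i\big(P^{(i)}_{k-1}-P^{(i)}_k\big)=p_i\big(P^{(i)}_{k-1}-P^{(i)}_{k-2}\big),
$$
and both sides are non-negative by unimodality. So $\eta_k\ge0$, and the same
argument for $n-W$ gives $\eta_k\le1$. This much is Darroch's rule.

By log-concavity, $P_k$ is the largest point probability, so
$P_k\ge c(1+\lambda)^{-1/2}$ by Chebyshev's inequality. Fourier inversion gives
$$
|\nabla^2P^{(i)}_k|\le C\int_{-\pi}^\pi t^2e^{-2(\lambda-p_iq_i)\sin^2(t/2)}\,dt
\le C(1+\lambda)^{-3/2}.
$$
This proves \eqref{eta}. For $k=0$ we have $s=0$ and $\eta_0:=0-\mu(0)=0$.

(a) By \eqref{mus} and \eqref{eta},
$\lambda|s-1|/4\le|\mu(s)-\mu|\le|k-\mu|+1\le\sigma\zeta_k$.

(b) By \eqref{hs} and (a), $h(s)\le16r\zeta_k^2/s_0$. On $[s_0,4]$ we have
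$\theta(s)/\lambda(s)\le C(s_0)r$, so $\eta_k\le C(s_0)r$.

(c) Let $k\le n$. Apply Jensen's inequality in \eqref{mus} with the weights
$p_iq_i/\lambda$, under which $p_i$ has mean $r$. This gives
$$
k-\mu\ge\mu(s)-\mu\ge y:=\frac{\lambda(s-1)}{1+r(s-1)}\ge\frac{3\lambda}{1+3r}.
$$
It follows that $h(s)\le\lambda(s-1)-y=r(s-1)y\le rs(k-\mu)$. Also
$\theta(s)=\sum_ip_i^2q_is^2/(q_i+p_is)^3\le2h(s)$ for $s\ge4$, so
$\eta_k\le Ch(s)$. For $k=n+1$, letting $s\to\infty$ in $\mu(s)-\mu\ge y$ gives
$n-\mu\ge\lambda/r$, which implies both claims.

(d) The first claim follows from \eqref{eta}. By \eqref{mus},
$\mu(1/2)\le\mu-\lambda/2\le\mu-2$. Hence $k+1<\mu$, and so
$\mu(R_{k+1})\le k+1<\mu$, which means $P_k<P_{k+1}$. Each sequence $P^{(i)}$
therefore increases strictly from $k-1$ to $k$ or from $k$ to $k+1$. By
unimodality, $P^{(i)}_{k-2}\le P^{(i)}_{k-1}\le P^{(i)}_k$, and so
$|\nabla^2P^{(i)}_k|\le P^{(i)}_k$. Now \eqref{id} gives
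$|D_k|P_k\le\sum_ip_i^2q_iP_k^{(i)}=\EE[S;W=k]$. \qed

\pf{\eqref{up}}
Note that $p\le\lambda$ and $p^p\le e^{\kappa\lambda}$. If
$a\notin[\lambda/4,4\lambda]$, then $\beta\ge\frac12\sqrt{a\vee\lambda}$, and
\eqref{Bern} gives
$$
\mW_p\le\alpha+\|W-\mu\|_p+\|V-\EE V\|_p\le\alpha+C\sqrt p\,\beta.
$$
So assume $\lambda/4\le a\le4\lambda$, and hence $|a-\lambda|\le3\sigma\beta$.
Subtracting from $b$ the integer nearest to $a+b-\mu$ changes $\mW_p$ by at
most $2\alpha$ and does not increase $\alpha$. We may thus also assume
$\alpha\le1/2$, so that $b<\mu$. Put $\kappa'=(1+\kappa)/2$, and choose
$s_0\in(0,1/2]$ with $1-s_0+s_0\log s_0\ge\kappa'$.

We apply Lemma \ref{lemcouple} with $g_0^-=g_n^+=0$ and, for $1\le k\le n$,
$$
(g_{k-1}^+,\,g_k^-)=
\begin{cases}(a,\ aR_k),&R_k\le4,\\ ((k-b)/R_k,\ k-b),&R_k>4.\end{cases}
$$
These rates are positive by Lemma \ref{lemD}(c), and they satisfy detailed
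balance. We have
$$
aR_k-(k-b)=(a+b-\mu)+(a-\lambda)(R_k-1)+D_k.
$$
Put $f_k=\alpha+\beta\zeta_k+r\zeta_k^2$. Since $d_k=0$ when $R_k>4$, parts (a)
and (b) of Lemma \ref{lemD} give
\begin{equation}\label{dk}
d_k\le C_\kappa f_k+|D_k|\mathbf 1_{\{R_k<s_0\}}.
\end{equation}
Next, $u_{k-1}=0$ unless $R_k>4$. In that case part (c) gives
$u_{k-1}\le\alpha+3\sigma\beta+Cr(k-\mu)$ and
$\zeta_{k-1}\ge(k-\mu)/\sigma\ge3\sigma/4$. Therefore
\begin{equation}\label{uk}
u_k\le Cf_k\mathbf 1_{\{k+1-\mu\ge3\lambda/(1+3r)\}}.
\end{equation}
By \eqref{Bern}, $\EE f_W\le C\varepsilon$ and
$\|f_W\|_p\le C(\alpha+\sqrt p\,\beta+pr)$. Two contributions to
\eqref{couple} remain.

The first is $p^p\EE u_W$. If $r>1/6$, its $p$th root is at most
$Cp\varepsilon^{1/p}\le C(p+\varepsilon)\le CE_p$. If $r\le1/6$, then $u_W=0$
unless $W-\mu\ge2\lambda-1$. Since $\EE e^{W-\mu}\le e^{(e-2)\lambda}$, this
event has probability at most $Ce^{-1.28\lambda}$. By H\"older's inequality and
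$\|\zeta_W^2\|_{10}\le C$, we obtain $\EE u_W\le C\varepsilon e^{-\lambda}$.
Hence $p^p\EE u_W\le C\varepsilon$.

The second comes from the last term of \eqref{dk}. Let $\ell\in\{1,p\}$, and let
$\tilde\EE$ denote expectation when the $X_i$ are tilted by $s_0$. By Lemma
\ref{lemD}(d) and Jensen's inequality,
$$
\EE\big[|D_W|^\ell;R_W<s_0\big]\le\EE\big[S^\ell;W\le\mu(s_0)+1\big]
\le s_0^{-1-\mu(s_0)}\,\EE\big[s_0^W\big]\,\tilde\EE S^\ell.
$$
Since $\mu'(v)\ge\lambda$ for $v\le1$,
$$
s_0^{-\mu(s_0)}\EE s_0^W=\exp\Big\{-\int_{s_0}^1\frac{\mu(v)-\mu(s_0)}v\,dv\Big\}
\le e^{-\lambda(1-s_0+s_0\log s_0)}\le e^{-\kappa'\lambda}.
$$
Under $\tilde\EE$, $S$ is a sum of independent $[0,1]$-valued variables, with
total mean at most $\theta/s_0$. Removing one summand at a time and using
\eqref{Bern}, we get
$$
\tilde\EE S^\ell\le\tilde\EE S\cdot\tilde\EE(S+1)^{\ell-1}
\le C_\kappa^\ell(\theta^\ell+\ell^\ell\theta).
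$$
Finally,
$$
\theta^\ell e^{-\kappa'\lambda}=r^\ell\lambda^\ell e^{-\kappa'\lambda}\le(\ell r)^\ell,
\qquad
\ell^\ell\theta e^{-\kappa'\lambda}\le r\lambda e^{-(\kappa'-\kappa)\lambda}
\le C_\kappa r.
$$
Every term on the right of \eqref{couple} is thus at most $(C_\kappa E_p)^p$,
and Theorem \ref{thmWp} is proved. \qed

\pf{Proposition \ref{proprange}}
Put $m=\lambda^2+1$. Take $m$ of the $p_i$ equal to $\lambda/m$, and $m$ more
equal to $1-1/m$. Direct computation gives $\mathrm{Var}\,W=\lambda$,
$\mu_2=m-1$ and $\theta\le2$. So $E_p=r^{1/p}+pr\le2$ for large $\lambda$.

We can write $Z=1+B_1-B_2$, with independent
$B_1\sim\mathrm{Bin}(m,\lambda/m)$ and $B_2\sim\mathrm{Bin}(m,1/m)$. Let
$j=\lfloor p/\log\lambda\rfloor$, so that $j^j\le e^p$ for large $\lambda$. Then
$$
\PP(Z=1-j)\ge\PP(B_1=0)\,\PP(B_2=j)\ge e^{-\lambda-1}\cdot\tfrac14j^{-j}
\ge ce^{-\lambda-p}.
$$
Since $Y\ge0$, we conclude that
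$\mW_p(\law(Z),\pi)\ge c(j-1)e^{-\lambda/p}=c(j-1)\lambda^{-1/\kappa}$. \qed

\pf{Corollary \ref{cor}}
Theorem \ref{thmWp} with $\kappa=3/4$ covers $p=2$ for all $\lambda\ge4$. Put
$e_0=\mathrm{dist}(\mu_2,\ZZ)$. From $a+b-\mu=(a-\lambda)+(b-\mu_2)$ we get
$e_0\le\alpha+3\sigma\beta$ if $a\le4\lambda$, while $\beta>\sigma$ if
$a>4\lambda$. So $\varepsilon\ge c(r+e_0/\sigma)$ for all $a,b$. Conversely,
take $b$ nearest to $\mu_2$ and $a=\mu-b$. Then $\alpha=0$ and
$\beta\le e_0/\sigma$. This proves \eqref{best} and the assertion after it.

For \eqref{asy}, couple $Y$ and $Z$ by quantiles. For an integer $j\ge0$,
\begin{align*}
\EE(|Y-Z|-j)^+=\sum_k\Big\{&\big(H(k)-\PP(k<Y\le k+j)\big)^+\\
&+\big(-H(k)-\PP(k-j<Y\le k)\big)^+\Big\}.
\end{align*}
Each summand is at most $|H(k)|$. By \eqref{weight}, those with $|z_k|>K$
contribute at most $Cr/K$. For fixed $j$ and $K$, and $|z_k|\le K$, the two
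probabilities equal $j\pi_k(1+o(1))$. By \eqref{loc2}, the summand is then
$$
r\pi_k\big\{(|z_k^2-1|/3-j/r)^++o(1)\big\}.
$$
This holds uniformly in $r$, because both positive parts vanish once $j/r$ is
large in terms of $K$. Summing over $k$ and letting $K\to\infty$, we obtain
$$
\EE(|Y-Z|-j)^+=\EE\big(r|\xi^2-1|/3-j\big)^++o(r).
$$
For $j\ge1$, both expectations are at most $Cr/j^2$. This follows from
$(x-j)^+\le x^3/j^2$ and from \eqref{up} with $p=3$. We may therefore sum over
$j$. Since $\chi(x)=x^2$ for $x\in\ZZ_+$, and $\EE\chi(r|\xi^2-1|/3)\ge cr$,
this gives \eqref{asy}. \qed

\end{document}
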